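# Inference for Gaussian Processes on one dimension is exactly as hard as sparse linear algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Processes (GPs) on one dimension are widely regarded as computationally easy, because state-space models approximate every continuous integrable stationary kernel and admit linear-time inference. Whether one method can be general, accurate and nearly linear all at once has remained open, even for a scalar time series on a regular grid with missing observations. We show that smoothing such a series has exactly the same complexity exponent as solving an arbitrary sparse linear system, and that evaluating its likelihood has the same exponent as computing an arbitrary sparse determinant. No subquadratic algorithm is known for either problem. The proof uses the pattern of missing data to program a sum of seasonal effects. Three seasons already suffice to simulate every sparse system, and we determine the smoothing exponent for each number of seasons. For every polynomial rate of decay we construct one smooth kernel for which smoothing is as hard as the general problem, whereas every faster-decaying kernel admits almost-linear-time inference. The hardness persists when the data are drawn from the model and one only asks to come within a polynomial factor of the Bayes risk.

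## 1 Introduction

Gaussian Process regression on $n$ points costs $O(n^3)$ operations when done directly. For a stationary kernel on one dimension, three approaches do much better.

The first restricts the kernel. Markov structure gives linear-time algorithms (Hartikainen and Särkkä, 2010; Foreman-Mackey et al., 2017), and smoothness of the kernel or its spectrum gives fast low-rank methods (Ambikasaran et al., 2015; Geoga, 2024). The second restricts the observation times. On a complete grid the covariance is Toeplitz, and superfast solvers apply to every kernel (Ammar and Gragg, 1988). The third combines fast Fourier transforms with an iterative solver (Wilson and Nickisch, 2015; Greengard, Rachh and Barnett, 2022). It tolerates gaps in the data, but its iteration count can grow polynomially as the noise decreases.

Loper, Blei, Cunningham and Paninski (2020) showed that the first approach is general in the sense of approximation. Every continuous integrable stationary kernel is uniformly close to a Latent Exponentially Generated (LEG) kernel, and inference with a LEG kernel of rank $Q$ costs $O(Q^3n)$. However, $Q$ depends on the desired accuracy, and their theorem does not bound it. This leaves a basic question. Is there *any* method that performs accurate inference, in about linear time, for every stationary GP on one dimension?

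The simplest open case is a regular grid with some observations missing, where the covariance is a principal submatrix of a Toeplitz matrix. Unequal noise levels lead to the closely related Toeplitz-plus-diagonal systems, for which the lack of a fast direct solver has long been noted (Ng and Pan, 2010).

We show that these problems contain all of sparse linear algebra. Let $\alpha$ be the best exponent for solving a polynomially conditioned linear system, with time measured in its number of nonzero entries. Let $\beta$ be the corresponding exponent for the log-determinant. Kelner (2026), improving on Peng and Vempala (2021), showed that $\alpha\le2$. To our knowledge no bound below $2$ is known for either exponent. We prove three main results.

1. On a grid with gaps, smoothing has exponent exactly $\alpha$ and likelihood evaluation has exponent exactly $\beta$ (Theorem 2).
2. For a natural model with $d\ge3$ seasonal effects, smoothing has exponent exactly $\max\{1,\alpha(1-1/d)\}$ (Theorem 3).
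3. For every $\rho$, there is one smooth kernel with decay $O(|\tau|^{-\rho})$ whose smoothing exponent is $\alpha$. Every kernel that decays faster than all powers has exponent $1$ (Theorem 4).

These equalities are unconditional, but they do not prove that $\alpha>1$. They say that a general almost-linear-time smoother for time series with gaps exists if and only if all polynomially conditioned sparse systems can be solved in almost linear time.

The closest earlier work is that of Kyng and Zhang (2017), who proved that several graph-structured families of systems are as hard as general ones. We use the folklore reduction to three-term equations from which they also start. Augenstein (2026) routes a sparse system with $m$ entries through a three-dimensional Maxwell problem of volume $\tilde O(m^{3/2})$. De Loera and Onn (2006) proved that line sums of three-way tables are universal for linear programming, with polynomial overhead. Our seasonal models are crossed random-effects models, for which Papaspiliopoulos, Stumpf-Fétizon and Zanella (2021) showed that Cholesky factorization can be expensive. Conditional lower bounds for kernel methods, such as those of Backurs, Indyk and Schmidt (2017), use inputs of growing dimension. In our setting the input and the output are both scalar, and the kernel carries no information about the system being simulated. The whole matrix must be encoded in the set of missing times.

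Section 2 introduces seasonal kernels, and Section 3 connects them to sparse systems. Section 4 proves the equivalences, and Section 5 treats fixed kernels. Section 6 covers random data, moderate noise and unequal noise.

## 2 Seasonal kernels

Let $x$ be a zero-mean scalar GP with stationary kernel $C$, and let $K=(C(s-t))_{0\le s,t<n}$. We observe $Y=x+\sigma\xi$ on a set $S\subseteq\{0,\dots,n-1\}$, where $\xi$ is standard white noise. Given data $y\in\mathbb R^S$, **smoothing** is the task of computing the posterior mean
$$\hat x=K_{\cdot S}(K_{SS}+\sigma^2I)^{-1}y\in\mathbb R^n .$$
**Likelihood evaluation** is the task of computing $\mathcal L_S(y)$, the log-density of $Y_S$ at $y$.

**Definition 1.** A GP instance is *$c$-bounded* if $C(0),\|y\|_\infty,\sigma,1/\sigma\le n^c$, and the answer is required to within $n^{-c}$. A sparse instance consists of an invertible integer matrix $A$ with $m$ nonzero entries and an integer vector $b$. It is *$c$-bounded* if its entries and $\|A^{-1}\|_\infty$ are at most $m^c$ in magnitude, and the answer is required to within $m^{-c}$.

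The **exponent** of a task is the infimum of all $a\ge1$ such that, for every $c$, some randomized algorithm solves each $c$-bounded instance with probability at least $2/3$ in time $O(n^a)$, or $O(m^a)$ respectively. We write $\alpha$ for the exponent of computing $A^{-1}b$, and $\beta$ for that of computing $\log|\det A|$.

We work on a word RAM in which real inputs, including kernel values, can be looked up to $O(\log n)$ bits. Success probabilities can be amplified by taking coordinatewise medians. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We call a quantity *negligible* if it is $n^{-\omega(1)}$. A negligible change in the kernel values changes the answer to a $c$-bounded instance negligibly.

**Definition 2.** Let $p_1,\dots,p_d\ge2$ be pairwise coprime *moduli*. Put $n=\prod_ip_i$ and $P_i=n/p_i$. The **white seasonal kernel** on $\mathbb Z$ is
$$C_{\rm WS}(\tau)=\#\{i:\ P_i\text{ divides }\tau\}.$$
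It is the covariance of $x(t)=\sum_iu_i(t\bmod P_i)$, where all the effects $u_i(\cdot)$ are independent standard Gaussians. A **seasonal kernel** is any kernel $C_{\rm WS}+\sum_iC_i$ in which $C_i$ is a kernel of period $P_i$.

A seasonal kernel is a nonnegative combination of cosines, so on the integers it agrees with a LEG kernel of rank at most $2\sum_iP_i$.

As in the prime-factor Fourier transform (Good, 1958), we identify a time $t\in\{0,\dots,n-1\}$ with the point $(t\bmod p_1,\dots,t\bmod p_d)$. A *line* in direction $i$ is obtained by fixing every coordinate except the $i$th. These lines are precisely the residue classes modulo $P_i$. Let $\Phi$ be the matrix whose columns are the indicators $\mathbf 1_\ell$ of all lines, and let $V$ be its range. The white seasonal kernel has $K=\Phi\Phi^\top$.

**Lemma 1 (Properties of seasonal kernels).**

1. For a seasonal kernel, $K$ has range $V$, and $\hat x$ minimizes $\|x_S-y\|_2^2+\sigma^2\|x\|_K^2$ over $x\in V$, where $\|x\|_K^2=x^\top K^+x$. Moreover, $\|\Phi u\|_K\le\|u\|_2$.
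2. Given points $t,t'$ and a set $I\subseteq[d]$, let $t^I$ take its coordinates in $I$ from $t'$ and its other coordinates from $t$. Every $x\in V$ satisfies
$$\sum_{I\subseteq[d]}(-1)^{|I|}x(t^I)=0.\tag{1}$$

*Proof.*

1. Every column of $K$ is a sum of $P_i$-periodic functions, and $K\succeq\Phi\Phi^\top$. This gives the range and the norm inequality. The minimization is the usual ridge form of the posterior mean.
2. If $x$ does not depend on coordinate $i$, the terms indexed by $I$ and $I\triangle\{i\}$ cancel. Such functions span $V$. ∎

The idea of the construction is to observe the value zero everywhere outside a chosen family of lines. This leaves one free variable for each chosen line. A further observation at a point where chosen lines meet then imposes a linear equation on their variables. Unwanted crossings are harmless, since we can leave them unobserved.

**Definition 3.** A **wiring** consists of two sets. The first is a set $W$ of lines, called *wires*, all of whose fixed coordinates are nonzero. The second is a set $J$ of points, called *junctions*, each of which lies on some wire and has no zero coordinate.

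The *terminal* $t_\ell$ of a wire $\ell$ is the point of $\ell$ whose free coordinate is zero. We write $T$ for the set of terminals, $Z$ for the set of points on no wire, and $S=Z\cup J$. The *matrix of the wiring* is $M=(\mathbf 1_\ell(t))_{t\in J,\,\ell\in W}$.

A terminal lies on exactly one wire, so we identify $T$ with $W$. The sets $Z,J,T$ are disjoint.

**Lemma 2 (Rigidity).** For every wiring there is a matrix $E$ with $\|E\|_\infty\le2^d$ such that every $x\in V$ satisfies
$$x=\sum_{\ell\in W}x(t_\ell)\mathbf 1_\ell+Ex_Z,\qquad\text{and hence}\qquad x_J=Mx_T+E_Jx_Z.\tag{2}$$
Suppose that $M$ is invertible and $\mu\ge\max(1,\|M^{-1}\|_\infty)$, and put $H=d2^{d+2}\mu$. Then there is a matrix $\Psi$ with $\|\Psi\|_\infty\le H$ such that $x=\Psi x_S$ for all $x\in V$.

*Proof.* Let $x'=x-\sum_\ell x(t_\ell)\mathbf 1_\ell$. Then $x'$ lies in $V$, equals $x$ on $Z$, and vanishes on $T$. Every point with a zero coordinate belongs to $Z\cup T$. Applying (1) with $t'=0$ therefore writes $x'(t)$ as a signed sum of fewer than $2^d$ entries of $x_Z$. This proves (2).

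To obtain $\Psi$, substitute $x_T=M^{-1}(x_J-E_Jx_Z)$. Each point lies on at most $d$ wires, so $\|\Psi\|_\infty\le d\mu(1+2^d)+2^d\le H$. ∎

## 3 Connections between wirings and sparse linear systems

We now show that every sparse matrix can be represented by a wiring of nearly the same size. The first step is standard.

A **gate system** is a square linear system in which each left-hand side has the form $v-v'-v''$. Any of these three *slots* may be empty, and an unknown may fill several slots of one equation. Each unknown fills at most four slots in the whole system.

**Lemma 3 (From sparse matrices to gates).** Let $A$ be an invertible integer matrix with $m$ nonzero entries, bounded in magnitude by $U\ge2$. Let $\kappa\ge\max(1,\|A^{-1}\|_\infty)$. In nearly linear time one can construct a gate system $G$ of size $k=O(m\log U)$ with
$$|\det G|=|\det A|,\qquad\|G^{-1}\|_\infty\le3(kU)^2\kappa .$$
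If the right-hand side is $b$ on certain designated equations and zero on the others, then certain designated unknowns equal $A^{-1}b$.

*Proof.* Write a straight-line program for $w\mapsto Aw$. It forms each product $A_{ij}w_j$ from the binary expansion of $|A_{ij}|$ by doubling, adding and possibly negating, and then it sums each row. A variable that is used more than three times is distributed through a chain of copies.

Each instruction defines a new variable $v$ by one of the equations
$$v-v'=0,\qquad v-v'-v''=0,\qquad -v-v'=0 .$$
For each row, append an equation setting its output variable equal to $b_i$.

The instructions form a triangular system in the new variables, with diagonal entries $\pm1$. Eliminating these variables leaves $Aw=b$. This proves the claims about the determinant and the solution.

The program has $|A_{ij}|$ directed paths from input $j$ to output $i$, counted with multiplicity. Every variable lies on some path from an input to an output, so at most $U$ paths join any two variables. Now suppose that all right-hand sides are bounded by $1$. Each variable then differs by at most $kU$ from the value the program computes from $w$, and that value is at most $kU\|w\|_\infty$ in magnitude. The output equations give $\|Aw\|_\infty\le2kU$, and the bound follows. ∎

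For the second step, fix $d\ge3$ and powers of two $r_1,\dots,r_{d-1}\ge4$. Put
$$R=\prod_{j<d}r_j,\qquad q_j=3r_j\ \ (j<d),\qquad q_d=4\sum_{j<d}r_j .$$
We say that the moduli have **capacity** $R$ if $p_i>q_i$ for all $i$.

**Lemma 4 (From gates to wirings).** Suppose the moduli have capacity $R$, and let $G$ be an invertible gate system of size at most $R/4$. In time $n^{1+o(1)}$ one can construct a wiring with the following properties.

1. The $i$th coordinate of every junction, and of every wire for which that coordinate is fixed, lies in $[1,q_i]$. Each junction lies on at most three wires.
2. $M$ is square, $|\det M|=|\det G|$, and $\|M^{-1}\|_\infty\le17d\max(1,\|G^{-1}\|_\infty)$.
3. Each equation of $G$ has a designated junction, and each unknown has a designated wire. If $Mz$ equals a vector $b'$ on the designated junctions and zero on the others, then $z$ equals $G^{-1}b'$ on the designated wires.

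*Proof.* Call the last coordinate the *height*. Wires in direction $d$ will be called *pillars*, and all other wires will be called *beams*.

*Routing.* An *address* is an element of $\prod_{j<d}\{0,\dots,r_j-1\}$. Give each unknown its own group of addresses $a,a+e_1,a+2e_1,a+3e_1$, with $4\mid a_1$. Give each equation its own triple $a,a+e_1,a+e_2$, with $a_1$ and $a_2$ even. These three addresses stand for its three slots, in order. In both cases we call $a$ the *base*, and there are $R/4$ bases available.

To each occurrence of an unknown in a slot, assign a distinct address in the group of that unknown. The map from these addresses to the addresses of the corresponding slots is injective. Extend it to a permutation of all addresses.

By Beneš's factorization (Lemma 5 in Appendix B), this permutation is a product $\pi_L\cdots\pi_1$ with $L=2d-3$. Each $\pi_s$ alters only one coordinate $j(s)$, and each coordinate is used at most twice. Every occurrence thus has a trajectory $a^0,\dots,a^L$, where $a^s=\pi_s(a^{s-1})$.

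Let $\nu_j(s)$ count the stages $s'\le s$ with $j(s')=j$, and define
$$\operatorname{pos}_s(a)=\big(1+a_j+r_j\nu_j(s)\big)_{j<d}\in\prod_{j<d}[1,q_j].$$
Distinct pairs $(s,a)$ have distinct positions. Consecutive positions along a trajectory differ in coordinate $j(s)$ and in no other.

*Wires and junctions.* Choose disjoint sets of heights in $[1,q_d]$, called floors $0,1,\dots,L+1$, of sizes
$$r_1,\quad r_{j(1)},\ \dots,\ r_{j(L)},\quad r_1+r_2 .$$
These sizes sum to at most $q_d$. Number the heights within each floor from zero. The wiring has three parts.

- For each occurrence, place a pillar over each position $\operatorname{pos}_s(a^s)$, for $0\le s\le L$. Join pillars $s-1$ and $s$ by a beam in direction $j(s)$, at height number $a^{s-1}_{j(s)}$ of floor $s$. Both meeting points are junctions.
- For each unknown with base $a$, place a *root* beam in direction $1$ over $\operatorname{pos}_0(a)$, at height number $a_1$ of floor $0$. Its meeting points with the initial pillars of that unknown's occurrences are junctions.
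- For each equation with base $a$, use height number $a_1+a_2$ of floor $L+1$. The point at this height over $\operatorname{pos}_L(a)$ is the designated junction. If the second slot is filled, place a beam through this point in direction $1$, with a junction over $\operatorname{pos}_L(a+e_1)$. If the third slot is filled, do the same in direction $2$, with a junction over $\operatorname{pos}_L(a+e_2)$.

*There are no unintended connections.* The pillars are distinct because their positions are distinct. On each floor, the fixed coordinates of a beam, including its height, determine the address used to place it. Hence the beams are distinct.

Only one line in each direction passes through any point. On each of the floors $0,\dots,L$ all beams are parallel, so a junction there lies only on its intended pillar and beam.

On the last floor, beams in direction $2$ have an even first address coordinate, so they miss the junctions over $a+e_1$. In the same way, beams in direction $1$ miss the junctions over $a+e_2$. A beam through a designated junction must belong to that junction's equation, since its fixed coordinates determine the base. Finally, there is a pillar through the designated junction exactly when the first slot is filled. This proves claim 1.

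*The resulting equations.* Each junction that is not designated gives an equation with left-hand side $z_\ell+z_{\ell'}$, for one pillar and one beam. These junctions join the wires belonging to an unknown $v$ into a tree, of depth at most $4d$ from the root beam. When their right-hand sides vanish, all pillars of the tree carry a common value $v$, and all its beams carry $-v$. Each designated junction then reads $v-v'-v''$, as in $G$. Designating any one pillar of each unknown gives claim 3.

The tree equations are unit triangular in the wires other than the roots. Eliminating those wires leaves the matrix $-G$. Thus $M$ is square and $|\det M|=|\det G|$.

If all right-hand sides are bounded by $1$, each wire is within $4d$ of plus or minus its root. The roots therefore solve a system in $G$ whose right-hand side is bounded by $1+12d$. This gives $\|M^{-1}\|_\infty\le(1+12d)\|G^{-1}\|_\infty+4d$, which proves claim 2. ∎

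## 4 Generality of seasonal kernels for sparse linear algebra

We can now read solutions from posterior means and determinants from likelihoods.

**Theorem 1 (Simulation).** There is an absolute constant $c_0$ with the following property. Let $A,m,U,\kappa$ be as in Lemma 3, and let the moduli have capacity $R\ge c_0m\log U$. In time $n^{1+o(1)}$ one can construct sets $S,S'\subseteq\{0,\dots,n-1\}$, times $s_j\in S$, times $t_j$, and a number $H=O(d^22^d(RU)^2\kappa)$, such that the following hold for every seasonal kernel with these moduli.

1. If $y(s_j)=b_j$ for each $j$ and $y$ vanishes on the rest of $S$, then
$$|\hat x(t_j)-(A^{-1}b)_j|\le\sigma\sqrt n\,H^2\|b\|_\infty\quad\text{for all }j.$$
2. If $\sigma\sqrt n\,H\le1/2$, then
$$\big|\mathcal L_{S'}(0)-\mathcal L_S(0)-\log|\det A|\big|\le2\sigma n^{3/2}H .$$
3. If the data on $S$ are drawn from the model, the Bayes risk satisfies $\mathbb E\|\hat x-x\|_2^2\le\sigma^2nH^2$.

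*Proof.* Apply Lemmas 3 and 4, and take $\mu=51d(kU)^2\kappa$ in Lemma 2. Put $S=Z\cup J$ and $S'=Z\cup T$. Let $s_j$ be the junction of the equation that receives $b_j$. Let $t_j$ be the terminal of the designated wire of $w_j$.

1. Let $z=M^{-1}y_J$ and $x^*=\sum_\ell z_\ell\mathbf 1_\ell$. Then
$$x^*_S=y,\qquad x^*(t_j)=(A^{-1}b)_j,\qquad\|x^*\|_K\le\|z\|_2\le\sqrt n\,H\|b\|_\infty .$$
Comparing $\hat x$ with $x^*$ in the minimization of Lemma 1 gives
$$\|\hat x_S-y\|_2\le\sigma\|z\|_2 .\tag{3}$$
Since $\hat x-x^*\in V$, Lemma 2 gives $\|\hat x-x^*\|_\infty\le H\sigma\|z\|_2$.

2. Let $\Sigma_J$ and $\Sigma_T$ be the conditional covariances of $Y_J$ and $Y_T$ given $Y_Z$. The two likelihoods share the marginal density of $Y_Z$, and $|J|=|T|$. Hence
$$\mathcal L_{S'}(0)-\mathcal L_S(0)=\tfrac12\log\det\Sigma_J-\tfrac12\log\det\Sigma_T .$$
Write $x$ as $\Phi u$ plus an independent process, with $u$ standard Gaussian. The wire effects $u_W$ are independent of the pair $(Y_Z,\,Y_T-u_W)$. It follows that $\Sigma_T\succeq I$.

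   Since $x\in V$ almost surely, (2) gives
$$M^{-1}(Y_J-E_JY_Z)=Y_T+\sigma\zeta,\qquad\zeta=M^{-1}(\xi_J-E_J\xi_Z)-\xi_T .$$
Each entry of $\zeta$ has standard deviation at most $H$. For a unit vector $v$, the standard deviation of $\sigma v^\top\zeta$ is therefore at most $\eta=\sigma\sqrt nH$. On jointly Gaussian variables, conditional standard deviation is a seminorm bounded by the unconditional one. Together with $\Sigma_T\succeq I$, this yields
$$(1-\eta)^2\Sigma_T\preceq M^{-1}\Sigma_JM^{-\top}\preceq(1+\eta)^2\Sigma_T .$$
Take log-determinants, and use $|\det M|=|\det A|$ and $|\log(1\pm\eta)|\le2\eta$.

3. The estimator $\Psi Y_S$ has error $\sigma\Psi\xi_S$, whose expected squared norm is at most $\sigma^2nH^2$. The posterior mean does at least as well. ∎

To make the overhead small we let $d$ grow. The **standard moduli** are defined by taking $p_i$ to be the least prime above $2^{i+4}$, with $r_j=2^{j+1}$. At *level* $d$ we use the first $d$ of them, and we write $n_d$ and $R_d$ for $n$ and $R$. Then $p_i>2q_i$ for all $i$, and $R_d=2^dR_{d-1}$. Bertrand's postulate gives $n_d\le2^{5d+1}R_d$.

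For a $c$-bounded sparse instance, the least level with $R_d\ge c_0m\log U$ therefore satisfies
$$d=\Theta(\sqrt{\log m}),\qquad n_d=m\,2^{O(\sqrt{\log m})}.\tag{4}$$
A point on a wire has at least $d-1$ of its coordinates in the ranges $[1,q_i]$. Thus at most a fraction $d2^{1-d}=o(1)$ of the grid is missing.

**Theorem 2 (Equivalence).** For scalar stationary GPs on a regular grid with missing observations, smoothing has exponent $\alpha$ and likelihood evaluation has exponent $\beta$.

*Proof.* Given a $c$-bounded sparse instance, apply Theorem 1 with the white seasonal kernel at the level in (4). The number $H$ is polynomial in $m$. Taking $\sigma$ to be a sufficiently small inverse power of $m$ makes the errors in Theorem 1 smaller than $m^{-c}/2$. The resulting GP instances are $c'$-bounded, where $c'$ depends only on $c$, and they have size $m^{1+o(1)}$. So the two exponents are at least $\alpha$ and $\beta$.

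For the converse we unroll the fast Fourier transform. Embed $K$ in a circulant matrix whose order is a power of two and is $O(n)$. Represent complex numbers by pairs of reals. This factors $K_{SS}=F_l\cdots F_1$ with $l=O(\log n)$, where each factor has $O(n)$ nonzero entries. One factor is diagonal, with norm $O(nC(0))$, and the others have spectral norm at most $1$. Consider the system
$$v_j-F_jv_{j-1}=0\quad(1\le j\le l),\qquad\sigma^2v_0+v_l=y .$$
It has $O(n\log n)$ nonzero entries. Eliminating $v_1,\dots,v_l$ leaves $\Sigma v_0=y$, where $\Sigma=K_{SS}+\sigma^2I$. The system therefore has determinant $\pm\det\Sigma$, and its inverse has polynomially bounded norm.

We may consequently round its entries to $O(\log n)$ bits and scale them to integers. One sparse solve gives $v_0$, and one multiplication by $K$ gives $\hat x$. One sparse determinant gives $\log\det\Sigma$.

For the remaining term of the likelihood, adjoin an unknown equal to $y^\top v_0$, and add $y$ times this unknown to the last block of equations. The determinant becomes
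$$\pm\det(\Sigma+yy^\top)=\pm(1+y^\top\Sigma^{-1}y)\det\Sigma .$$
Since $y^\top\Sigma^{-1}y$ is polynomially bounded, the two log-determinants determine it to the required accuracy. ∎

The construction is also tight for each fixed number of seasons.

**Theorem 3 (A fixed number of seasons).** Fix $d\ge3$, and consider white seasonal kernels with $d$ moduli that lie within a factor of two of one another. Smoothing has exponent exactly $\max\{1,\alpha(1-1/d)\}$. Likelihood evaluation has exponent at least $\beta(1-1/d)$.

*Proof.* Let every $r_j$ equal the least power of two $r\ge4$ with $r^{d-1}\ge c_0m\log U$. For large $m$ there are $d$ primes between $4dr$ and $8dr$, and we take them as the moduli. Theorem 1 then applies with $n=O(r^d)=m^{d/(d-1)+o(1)}$, which gives both lower bounds. The upper bound follows from spectral sparsification and is proved in Appendix A. ∎

Thus any smoother for three seasons with exponent below $4/3$ would give a subquadratic solver for general sparse systems. Two seasons are easy, even with arbitrary periods at most $n$. In that case the normal equations for the effects are symmetric and diagonally dominant, so they can be solved in nearly linear time (Spielman and Teng, 2014).

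## 5 A single hard kernel

So far the kernel has depended on the size of the problem. The approximation theorem of Loper et al. concerns one fixed continuous integrable kernel, and one might hope that each such kernel has its own fast algorithm. The next theorem identifies the decay rates that guarantee this, assuming $\alpha>1$.

**Theorem 4 (Fixed kernels).**

1. If $C(\tau)=O(|\tau|^{-\rho})$ for every $\rho$, then smoothing and likelihood evaluation with $C$ have exponent $1$.
2. For every integer $\rho\ge2$, there is an infinitely differentiable kernel on $\mathbb R$ with $C(\tau)=O(|\tau|^{-\rho})$ for which smoothing has exponent $\alpha$.
3. There is a continuous kernel supported in $[-1,1]$, and a sequence of spacings $\Delta_d$, such that on the grids $\Delta_d\{0,\dots,n_d-1\}$ smoothing has exponent $\alpha$ and likelihood evaluation has exponent $\beta$.

*Proof of part 1.* Fix $\delta>0$. Setting the kernel to zero at lags beyond $n^\delta$ is a negligible change. It leaves $K_{SS}+\sigma^2I$ positive definite and polynomially conditioned, with bandwidth at most $n^\delta$. Banded Cholesky factorization with $O(\log n)$-bit arithmetic then completes both tasks in $O(n^{1+2\delta})$ operations. ∎

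The upper bounds in parts 2 and 3 follow from Theorem 2, so only the lower bounds remain.

*Proof of part 2.* We place a slowly drifting seasonal model for each level in its own frequency band.

*The kernel.* Let
$$\varphi(t)=c_1\int_1^2\exp\Big(-\frac1{(\theta-1)(2-\theta)}\Big)\cos(\theta t)\,d\theta,$$
with $c_1$ chosen so that $\int\varphi^2=1$. The standard Fourier estimate for this bump function gives $|\varphi(t)|=O(e^{-c_2\sqrt{|t|}})$ for some $c_2>0$.

For $d\ge3$ and $t\in\mathbb Z$, put $g_d(t)=2^{-d/2}\varphi(2^{-d}t)$. The spectrum of this even sequence is supported in $2^{-d}\le|\theta|\le2^{1-d}$. Hence $g_d*g_e=0$ for $d\ne e$. Poisson summation gives
$$(g_d*g_d)(\tau)=(\varphi*\varphi)(2^{-d}\tau),$$
and in particular $\|g_d\|_2=1$. We also have $\|g_d\|_1=O(2^{d/2})$.

Put $B_d=4^d$ and $\Lambda_d=B_dn_d^2$. For $i\le d$, let $a_{d,i}$ be the probability mass function of $B_d(n_d/p_i)$ times a $\mathrm{Binomial}(n_d,1/2)$ variable. It is supported in $[0,\Lambda_d]$. Define the stationary process
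$$f=\mathcal Hu=\sum_{d\ge3}\sum_{i\le d}\Lambda_d^{-\rho}\,g_d*a_{d,i}*u_{d,i},$$
where the $u_{d,i}$ are independent white noises. The covariance of the $(d,i)$ term at lag $\tau$ has magnitude at most
$$\Lambda_d^{-2\rho}\max_{|s|\le\Lambda_d}\big|(\varphi*\varphi)(2^{-d}(\tau-s))\big|=O\big(\Lambda_d^{-\rho}(1+|\tau|)^{-\rho}\big).$$
To see this, treat $|\tau|\le2\Lambda_d$ and $|\tau|>2\Lambda_d$ separately. Summing over $d$ and $i$ shows that the kernel $C$ of $f$ has the required decay.

Extend $C$ to $\mathbb R$ as $\sum_kC(k)\chi(\tau-k)$, where $\chi$ is a smooth kernel supported in $(-1,1)$ with $\chi(0)=1$. The extension is smooth and has a nonnegative Fourier transform.

*The instance.* Given a $c$-bounded system $(A,b)$, choose $d$ as in (4), and write $n=n_d$ and $B=B_d$. Take $S,y,x^*,H$ from the proof of Theorem 1, and extend $S,y,x^*$ periodically. The noise level $\sigma$ will be an inverse power of $n$.

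*Block* $s$ consists of the times $Bs+\tau$ with $-B/2\le\tau<B/2$. Our grid is the union of blocks $0,\dots,dn-1$, and it has $dBn=m^{1+o(1)}$ points. We observe block $s$ exactly when $s\in S$, with data $y(s)g_d(\tau)$ at time $Bs+\tau$.

The $\ell^1$ mass of $g_d$ outside block $0$ is $\exp(-\Omega(2^{d/2}))$. This is negligible because $\log n=O(d^2)$.

*The posterior mean fits the data.* The posterior mean is $\hat f=\mathcal H\hat u$, where $\hat u\in\ell^2$ minimizes the squared misfit plus $\sigma^2\|u\|_2^2$.

Write $x^*=\sum_ix_i^*$, where $x_i^*$ collects the wires in direction $i$ and so has period $P_i$. Set $u_{d,i}(Bs)=\Lambda_d^\rho x_i^*(s)$ for $|s|\le n^2$, and set all other entries of $u$ to zero. Then $\|u\|_2\le D$ for some $D\ge1$ that is polynomial in $n$ and independent of $\sigma$.

For $0\le s<dn$, convolution with $a_{d,i}$ at time $Bs$ averages equal values. On block $s$ we therefore have $(\mathcal Hu)(Bs+\tau)=x^*(s)g_d(\tau)$, up to negligible tails from the other blocks. Comparing $\hat u$ with $u$ shows that, for large $n$,
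$$\|\hat u\|_2\le2D,\qquad\text{and the misfit of }\hat f\text{ has norm at most }2\sigma D.\tag{5}$$

*Decoding.* For a signal $f$, put
$$X(s)=\sum_{-B/2\le\tau<B/2}g_d(\tau)f(Bs+\tau).$$
For $0\le s<n$, let $(\mathcal Df)(s)$ be the value at $0$ of the polynomial of degree less than $d$ that interpolates $X$ at $s,s+n,\dots,s+(d-1)n$. The $j$th Lagrange weight has magnitude at most $d\binom{d-1}{j}$. Hence $\|\mathcal D\|_\infty=2^{O(d)}$.

If $s\in S$, all the blocks used by $(\mathcal Df)(s)$ are observed. The Lagrange weights sum to one and $\|g_d\|_2=1$, so (5) gives
$$|(\mathcal D\hat f)(s)-y(s)|\le2^{O(d)}\sigma D\qquad(s\in S).\tag{6}$$

*The decoded signal is negligibly far from $V$.* We have $\|\hat f\|_\infty\le2D\sqrt{C(0)}$. Up to a negligible error, we may therefore replace $X(s)$ by $(g_d*\hat f)(Bs)$. This convolution annihilates every level other than $d$. It leaves $\sum_iX_i(s)$, where
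$$X_i(s)=(a_{d,i}*v_i)(Bs),\qquad v_i=\Lambda_d^{-\rho}g_d*g_d*\hat u_{d,i},$$
and $\|v_i\|_2\le2D$ for large $n$. By Parseval's identity, every $d$th difference of $X_i$ with step $P_i$ has magnitude at most
$$2D\max_\theta|2\sin\theta|^d|\cos\theta|^n\le2D(4d/n)^{d/2}.$$

Each residue class modulo $P_i$ has $dp_i$ points in $[0,dn)$. By Newton's forward difference formula, on that class $X_i$ differs from a polynomial of degree less than $d$ by at most
$$2D(dp_i)^d(4d/n)^{d/2}=2D(4d^3p_i^2/n)^{d/2}.$$
This is negligible, since $p_i=n^{o(1)}$ and $d\to\infty$.

The interpolation nodes $s,s+n,\dots,s+(d-1)n$ all lie in one residue class. Up to a negligible error, $X_i$ therefore contributes to $(\mathcal D\hat f)(s)$ the value at $0$ of the polynomial for that class. This value depends only on $s\bmod P_i$. Summing over $i$ shows that $\mathcal D\hat f$ is negligibly far from an element of $V$.

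Lemma 2 and (6) now give
$$\|\mathcal D\hat f-x^*\|_\infty\le2^{O(d)}\sigma DH .$$
If $\sigma$ is a sufficiently small inverse power of $n$, the entries of $\mathcal D\hat f$ at the times $t_j$ give $A^{-1}b$ to the required accuracy.

*Cost of the reduction.* Building the data and applying $\mathcal D$ take time $n^{1+o(1)}$. The reduction must also supply values of $C$ to $O(\log n)$ bits. At this precision only $O(d)$ levels matter. The covariance of each term is a binomially weighted sum of translates of a rescaled $\varphi*\varphi$, and only polylogarithmically many translates matter at a given lag. The binomial weights can be computed from the log-gamma function. The functions $\varphi$ and $\varphi*\varphi$ can be computed by the trapezoidal rule in frequency, with polylogarithmically many nodes, by Poisson summation and the decay of $\varphi$. Each lookup thus costs $n^{o(1)}$. ∎

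*Proof of part 3.* Let $C_d$ be the piecewise linear interpolant of the white seasonal kernel at level $d$. It is a kernel, being the convolution of a positive definite sequence with the triangle kernel. It has period $n_d$, Lipschitz constant at most $d$, and $C_d(0)=d$. Set $\Delta_2=1$ and $\Delta_d=\Delta_{d-1}/n_d^{\,d+1}$, and define
$$C(\tau)=(1-|\tau|)_+\sum_{e\ge3}2^{-e}C_e(\tau/\Delta_e).$$
This is a continuous kernel supported in $[-1,1]$.

Let $\tau=k\Delta_d$ for an integer $k$ with $|k|<n_d$. For $e>d$, the argument $\tau/\Delta_e$ is a multiple of $n_e$. For $2\le e<d$, it has magnitude at most $n_d^{-d}$. Hence
$$C(k\Delta_d)=2^{-d}\Big(C_d(k)+2^d\sum_{e\ge3,\ e\ne d}e2^{-e}\Big)+O(n_d^{-d}).$$
A nonnegative constant is a periodic kernel, so the expression in parentheses is a seasonal kernel. The error term is negligible. The factor $2^{-d}$ only rescales the noise and shifts the log-likelihood at zero by a known constant. Theorem 1 and (4) now give both lower bounds. ∎

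## 6 Extensions

*Data drawn from the model.* A statistician may care only about typical data, and only about statistical accuracy. Neither concession makes the problem easier.

**Proposition 1.** Fix $\gamma\ge0$ and $a\ge1$. Suppose that for every $c$ there is an $O(n^a)$-time algorithm with the following property. Given a white seasonal kernel, a set $S$, a noise level $\sigma\in[n^{-c},1]$ and data drawn from the model, it returns $\tilde x$ such that
$$\|\tilde x-x\|_2^2\le n^\gamma\,\mathbb E\|\hat x-x\|_2^2$$
with probability at least $0.9$. Then $\alpha\le a$.

*Proof.* Assume $b\ne0$, and take $S,y,z,x^*$ from the proof of Theorem 1, at the level in (4). Draw $x=\Phi u$ and $Y_S$ from the model. Run the algorithm on $Y_S+\varepsilon y$, where $\varepsilon=(10\sqrt nH\|b\|_\infty)^{-1}$.

These are noisy observations of $x+\varepsilon x^*$, which is obtained by shifting the wire effects $u_W$ by $\varepsilon z$. The shift changes the joint law of signal and data by at most $\varepsilon\|z\|_2/2\le0.05$ in total variation. By part 3 of Theorem 1, with probability at least $0.85$,
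$$\big\|(\tilde x-x)/\varepsilon-x^*\big\|_2\le n^{\gamma/2}\sigma\sqrt n\,H/\varepsilon .$$
We know $x$, so a polynomially small $\sigma$ recovers $A^{-1}b$. Simulating the Gaussian draws to $O(\log n)$ bits adds only $o(1)$ to the failure probability. ∎

*Moderate noise.* Our hard instances have noise that decreases with $n$. For smoothing with the standard moduli this is necessary. There $\|K\|_2=\sum_ip_i=n^{o(1)}$, so iterative methods with fast Fourier transforms take time $n^{1+o(1)}/\sigma$ for $\sigma\le1$. The same methods solve a sparse system with condition number $\kappa$ in time $\tilde O(m\kappa)$. The next result shows that improving the first power would improve the second.

**Proposition 2.** Suppose that white seasonal smoothing with the standard moduli takes time $n^{1+o(1)}\sigma^{-\theta}$ on $c$-bounded instances with $\sigma\le1$, for every $c$. Consider $c$-bounded systems in which $A$ has $O(1)$ nonzero entries in each row and column, all equal to $\pm1$. Given $\kappa\ge\max(1,\|A^{-1}\|_2)$, polynomial in $m$, such systems can be solved in time $m^{1+o(1)}\kappa^\theta$.

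*Proof.* We need a version of Lemma 2 in the Euclidean norm. Put $q_I=\sum_{j\in I}q_je_j$. For $x\in V$ and a wire $\ell$ in direction $i$, define
$$z_\ell(x)=\sum_{I\subseteq[d]\setminus\{i\}}(-1)^{|I|}x(t+q_I),\qquad t\in\ell .$$
These differences annihilate every seasonal component except the $i$th, so the value does not depend on the choice of $t\in\ell$.

Let $t$ be a junction, and let $\Theta$ be the set of directions of its wires. Evaluate the wire in direction $i\in\Theta$ at the point $t+q_ie_i$, sum over $i$, and add identity (1). This gives
$$(Mz(x))_t=\sum_{I\subseteq[d]}(-1)^{|I|}\big(1-|I\cap\Theta|\big)\,x(t+q_I).$$
The term $I=\emptyset$ is $x(t)$. By claim 1 of Lemma 4, any other point $t+q_I$ lies on a wire only if $I=\{i\}$ with $i\in\Theta$, and then its coefficient is zero. All coefficients have magnitude at most $2$. Since $p_i>2q_i$, the points $t+q_I$ are distinct for distinct pairs $(t,I)$. Cauchy–Schwarz and (3) therefore give
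$$\|Mz(\hat x)-y_J\|_2\le2^{1+d/2}\|\hat x_S-y\|_2\le2^{1+d/2}\sigma\|M^{-1}y_J\|_2 .$$

For the matrices considered here, each entry of $M^{-1}y_J$ is a signed sum of $O(1)$ entries of $A^{-1}b$, and each entry of $A^{-1}b$ appears in $O(d)$ of these sums. Let $\hat w$ be read from $z(\hat x)$ on the designated wires. Each entry of $A\hat w-b$ is a signed sum of $O(d)$ junction residuals, and each residual appears $O(1)$ times in total. Thus
$$\|A\hat w-b\|_2=O(d^22^{d/2}\sigma\kappa)\,\|b\|_2 .$$
By (4), some $\sigma=m^{-o(1)}/\kappa$ makes the factor at most $1/4$. A further $O(\log m)$ rounds of iterative refinement finish the solve. ∎

*Toeplitz-plus-diagonal systems.* Instead of omitting the times outside $S$, observe the value zero there with noise variance $1$. The posterior mean then minimizes
$$\sigma^{-2}\|x_S-y\|_2^2+\|x_{S^c}\|_2^2+\|x\|_K^2 .$$
Comparison with $x^*$ gives (3) with an extra factor $O(d\sqrt n)$, and the rest of the argument is unchanged. The upper bound in Theorem 2 also allows any diagonal noise matrix. Solving polynomially conditioned positive definite Toeplitz-plus-diagonal systems therefore has exponent exactly $\alpha$. This remains true when the Toeplitz part is circulant and the diagonal takes only two values.

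*State-space algorithms.* The white seasonal kernels agree on the integers with LEG kernels of rank $Q\le n^{1+o(1)}$. A smoother for LEG models with cost $n^{1+o(1)}Q^\theta$ would thus imply $\alpha\le1+\theta$. Unless sparse systems can be solved in subquadratic time, the factor $Q^3$ in the algorithm of Loper et al. cannot be reduced to any power below $Q^1$.

## 7 Conclusions

Once observations may be missing, stationarity and a one-dimensional input give no advantage in the worst case beyond fast multiplication by the covariance. Smoothing is equivalent to solving general sparse systems, and likelihood evaluation is equivalent to computing general sparse determinants. State-space approximations remain linear-time at every fixed accuracy. But unless $\alpha=1$, the cost of any general method, state-space or otherwise, must grow polynomially with the accuracy or the signal-to-noise ratio, or be superlinear in $n$ by a polynomial factor.

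Our missing-data patterns are chosen adversarially. We do not know whether the equivalences persist when observations are missing independently at random.

## Appendix A. Computations with a fixed number of seasons

Here we prove the upper bound in Theorem 3. The argument combines the leverage estimates of Spielman and Srivastava (2011) with the decreasing regularization used by Kapralov et al. (2014).

Let $X$ consist of the rows of $\Phi$ indexed by $S$. It has $d$ nonzero entries in each row and $Q=\sum_iP_i=\Theta(n^{1-1/d})$ columns. Put $\Gamma_\lambda=X^\top X+\lambda I$. Then
$$\hat x=\Phi\,\Gamma_{\sigma^2}^{-1}X^\top y .$$

We construct matrices $\tilde\Gamma_\lambda$ that are within a factor of two of $\Gamma_\lambda$ in the semidefinite order and have $\tilde O(Q)$ nonzero entries. Start from the least value $\lambda=2^j\sigma^2$, with $j\ge0$, that is at least $dn$. There we may take $\tilde\Gamma_\lambda=\lambda I$. We then halve $\lambda$ repeatedly, reaching $\sigma^2$ in $O(\log n)$ steps.

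Suppose we have $\tilde\Gamma_{2\lambda}=F^\top F$, where $F$ stacks rescaled rows of $X$ on top of $\sqrt{2\lambda}\,I$. For each row $X_t$, the quantity
$$X_t\tilde\Gamma_{2\lambda}^{-1}X_t^\top=\|F\tilde\Gamma_{2\lambda}^{-1}X_t^\top\|_2^2$$
is within a constant factor of the leverage $X_t\Gamma_\lambda^{-1}X_t^\top$. A Johnson–Lindenstrauss projection estimates all these quantities within a constant factor, using $O(\log n)$ solves in $\tilde\Gamma_{2\lambda}$ and $\tilde O(n)$ further work. Inverse-polynomial accuracy suffices in these solves, because each leverage is at least $d/(dn+\lambda)$.

The leverages sum to at most $Q$. Lemma 6 therefore produces $\tilde\Gamma_\lambda$ from $\tilde O(Q)$ sampled rows, with high probability.

Finally, Richardson iteration preconditioned by $\tilde\Gamma_{\sigma^2}$ solves the system in $\Gamma_{\sigma^2}$ in $O(\log n)$ steps. In total we use $\tilde O(n)$ direct work and polylogarithmically many polynomially conditioned sparse solves of size $\tilde O(n^{1-1/d})$. The exponent is thus at most $\max\{1,\alpha(1-1/d)\}$. ∎

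## Appendix B. Known results

**Lemma 5 (Beneš, 1965).** Let $r_1,\dots,r_e$ be powers of two with product $R$. Every permutation of $\prod_j\{0,\dots,r_j-1\}$ is a product of $2e-1$ permutations that alter only coordinate $1,2,\dots,e,\dots,2,1$, respectively. The factors can be found in time $\tilde O(R)$.

*Proof.* The case $e=1$ is trivial. Otherwise, write $a=(a_1,a')$ and $\pi(a)=(\pi(a)_1,\pi(a)')$. Form a bipartite multigraph with one edge from $a'$ to $\pi(a)'$ for each $a$. It is $r_1$-regular, so repeated splitting along Euler tours gives a proper edge colouring $c(a)$ with $r_1$ colours in time $O(R\log r_1)$. Now factor $\pi$ as
$$(a_1,a')\mapsto(c(a),a')\mapsto(c(a),\pi(a)')\mapsto\pi(a).$$
The first and last maps are permutations that alter only coordinate $1$. For each colour, the middle map permutes the remaining coordinates, and we recurse on it. ∎

**Lemma 6 (Leverage sampling).** Let $X$ have at most $n$ rows and at most $n$ columns, and let $\Gamma=X^\top X+\lambda I$ with $\lambda>0$. Form $\tilde X$ by keeping each row $X_t$ independently with probability
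$$\pi_t\ge\min\{1,\ c_3\log n\cdot X_t\Gamma^{-1}X_t^\top\}$$
and scaling it by $\pi_t^{-1/2}$. If the absolute constant $c_3$ is large enough, then with probability at least $1-n^{-2}$,
$$\tfrac12\Gamma\preceq\tilde X^\top\tilde X+\lambda I\preceq2\Gamma .$$

*Proof.* This is the standard consequence of the matrix Chernoff bound; see Spielman and Srivastava (2011) and Cohen et al. (2015). Apply it to $X$ stacked on $\sqrt\lambda\,I$, keeping the added rows with probability one. ∎
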